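# On Forgetting the Initial State in a Controlled Markov Process with an Average Reward Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study controlled Markov processes with bounded rewards in which the state set is countable or, more generally, all transition probabilities have densities with respect to one measure. No compactness, continuity or recurrence is assumed. For the lower limit of the expected average reward, a single randomized Markov policy earns, from every initial state, at least the infimum of the value function. Hence an optimal Markov policy exists whenever the value is constant. If the values for the lower and upper limits coincide, some randomized Markov policy is ε-optimal for both from all initial states; its first rule is allowed to be universally measurable. Examples show that both results need randomization and fail for general Borel models.

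**1.** The expected average reward of a policy need not converge, so one maximizes either its lower limit (Criterion 1) or its upper limit (Criterion 2). Let $v$ and $V$ be the corresponding value functions.

For a fixed initial distribution, randomized Markov policies are as good as arbitrary ones [2], [3]. The situation changes when one policy has to serve all initial states. For a finite state set, Feinberg [1] constructed a nonrandomized Markov policy that is ε-optimal for both criteria, and deduced that $v=V$. In §5 of the same paper he gave a countable process with bounded rewards that has no ε-optimal Markov policy for small ε, not even a randomized one. There a good policy must remember where it started.

In that example $v$ is not constant, and it differs from $V$. We ask whether these two features are accidental. Does a constant value allow the controller to forget the initial state? Does the equality $v=V$, a consequence of the Markov theorem in [1], conversely imply such a theorem?

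Both answers are affirmative for bounded rewards and *dominated* processes, that is, processes whose transition probabilities have densities with respect to one measure. Every countable process is dominated. The results are collected in the table.

TABLE. Randomized Markov policies for bounded rewards

| Hypothesis | Dominated process | General Borel process |
|---|---|---|
| None | An ε-optimal one may not exist [1]. Some Markov policy earns at least $\inf v$ from every state under Criterion 1 (Theorem 1). | $\inf v$ may be out of reach (Example 2). |
| $v$ is constant | One is optimal for Criterion 1 (Corollary 1). | An ε-optimal one may not exist (Example 2). |
| $v=V$ | One is ε-optimal for both criteria (Theorem 2). | An ε-optimal one may not exist (Example 2). |

The closest general results known to us are those of Yu [5], [6], which build on [3] and [4]. They give ε-optimal *semi-Markov* policies, which remember the initial state; Remark 3.1(b) of [5] points to the example in [1] as the obstacle to improving this. Reachability conditions under which the value is constant almost everywhere are also given in [5]. The usual theorems on stationary optimal policies, such as [7], use continuity, compactness and bounds on relative values. For finite partially observed models with constant value, finite-state controllers independent of the initial distribution were obtained in [8].

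The proof of Theorem 1 exploits the stabilization of the conditional law of the initial state given the present one. This backward martingale also underlies the decomposition–separation theory of nonhomogeneous chains [9]. In Theorem 2 we adapt Ornstein's method [10] of fixing a policy successively on sets where it is nearly optimal; compare also [11].

**2.** We mostly keep the notation of [1]. A controlled Markov process (CMP) is a collection $Z=\{X,A_x,q_x(a),p_x(\cdot|a)\}$. The states and the controls form Borel subsets of Polish spaces. The set $\{(x,a):a\in A_x\}$ is Borel and contains the graph of a Borel map. The reward $q$ and the transition probability $p$ are Borel, and $q$ is bounded except in Example 3.

Trajectories are written $x_0a_1x_1a_2\ldots$ A policy is a sequence of Borel rules, the $n$th of which gives the distribution of $a_n$ given the past. It is *Markov* if for every $n$ this rule depends only on $x_{n-1}$. Randomization is allowed. Put

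$$f_x(\pi,N)=N^{-1}E_x^\pi\sum_{n=1}^Nq_{x_{n-1}}(a_n),$$

$$w_x(\pi)=\liminf_N f_x(\pi,N),\qquad W_x(\pi)=\limsup_N f_x(\pi,N),$$

and let $v_x=\sup_\pi w_x(\pi)$, $V_x=\sup_\pi W_x(\pi)$. Optimality and ε-optimality always refer to all initial states at once.

The CMP is *dominated* by a probability measure $\lambda$ if $p_x(\cdot|a)\ll\lambda$ for all $x$ and $a\in A_x$. We write $\|\cdot\|$ for the total variation norm, $|\cdot|$ for the $\ell^1$ norm of a vector, and $b^-=\max(-b,0)$.

We use three known facts, each valid for any probability measure $\mu$ on $X$.

(A) For every $\varepsilon>0$ there is a policy $\tau$ with $w_x(\tau)\ge v_x-\varepsilon$ for $\mu$-almost all $x$ ([3]; [1, §1]; [5, Remark 3.1(a)]).

(B) Given a policy and the initial distribution $\mu$, take as the $n$th rule any version of the conditional distribution of $a_n$ given $x_{n-1}$. The resulting Markov policy gives every pair $(x_{n-1},a_n)$ the same distribution as the original policy [2], [3].

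(C) Suppose one of finitely many policies is drawn at random, with probabilities that are Borel functions of the initial state. Then some ordinary policy gives the same law of the trajectory for $\mu$-almost all initial states [4, Chapter 3]. We identify the mixture with this policy, taking $\mu=\lambda$.

**3. Theorem 1.** *Let a CMP with bounded rewards be dominated by $\lambda$, and let $v_x\ge c$ for $\lambda$-almost all $x$. Then there is a Markov policy $\pi$ such that $w_x(\pi)\ge c$ for every $x\in X$.*

**Corollary 1.** *For a dominated CMP with bounded rewards,*

$$\max_{\pi\ \mathrm{Markov}}\ \inf_x\,w_x(\pi)=\inf_x\,v_x .$$

*In particular, if $v$ is constant, some Markov policy is optimal for Criterion 1.*

**Corollary 2.** *Let $X$ be countable and the rewards bounded. Suppose that every state can be reached from every other with probability arbitrarily close to one. Then some Markov policy is optimal for Criterion 1.*

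Indeed, one can steer from $x$ to $y$ and then use a policy that is nearly optimal at $y$. Fatou's lemma gives $v_x\ge v_y$, so $v$ is constant.

**Theorem 2.** *For a dominated CMP with bounded rewards, $v=V$ if and only if for every $\varepsilon>0$ there is a Markov policy $\pi$ with*

$$w_x(\pi)=W_x(\pi)\ge V_x-\varepsilon\quad\text{for all }x\in X .$$

*Here the first rule of $\pi$ is allowed to be universally measurable. If $X$ is countable, it is Borel.*

REMARK 1. It is not enough to apply (B) to an initial distribution that charges every state. This preserves only a weighted sum of the rewards from the different initial states, and the terms of the sum may oscillate in opposite phase.

We now reduce Theorem 1 to two lemmas. Subtracting $c$ from the reward and rescaling, assume that $c=0$ and $|q|\le1$.

Fix probability measures $\mu^1,\mu^2,\ldots\ll\lambda$. Draw a label $\iota$ with $P\{\iota=i\}=2^{-i}$, and then draw $x_0$ from $\mu^\iota$. The controller does not observe $\iota$. Let $P^\sigma$ be the joint law of the label and the trajectory under a policy $\sigma$. Given $\iota$, the law of each $x_n$ is absolutely continuous with respect to $\lambda$.

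Define the *deficit* of $\sigma$ by

$$d(\sigma,N)=\sum_i2^{-i}\Big(\int f_x(\sigma,N)\,\mu^i(dx)\Big)^-\in[0,1].$$

Let $r(\sigma,\sigma')$ be the supremum over $j\ge0$ of the distance, in the norm $\|\cdot\|$, between the laws of $(\iota,x_j,a_{j+1})$ under $\sigma$ and $\sigma'$. Then

$$|d(\sigma,N)-d(\sigma',N)|\le r(\sigma,\sigma').\tag{1}$$

Call a policy *$t$-Markov* if its first $t$ rules are Markov and its later rules depend only on the part of the history that begins with $x_t$. Every policy is 0-Markov, and a Markov policy is $t$-Markov for all $t$.

Let $\rho_n$ be the vector with coordinates $\rho_n(i)=P^\sigma\{\iota=i\,|\,x_n\}$. Let $H_n(\sigma)=-E^\sigma\ln\rho_n(\iota)$ be the conditional entropy of the label. It depends only on the first $n$ rules, and $0\le H_n\le2\ln2$.

If $\sigma$ is $t$-Markov and the event $B$ is determined by $x_t,a_{t+1},x_{t+1},\ldots$, then

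$$P^\sigma\{\iota=i,\ B\}=E^\sigma[\rho_t(i)1_B].\tag{2}$$

Hence, for $n\ge t$, the difference $H_n-H_t$ is the expected relative entropy of $\rho_t$ with respect to $\rho_n$. By the inequalities of Pinsker and Jensen,

$$H_n\ge H_t,\qquad E^\sigma|\rho_t-\rho_n|\le\sqrt{2(H_n-H_t)}.\tag{3}$$

Write $\sigma\circ_n\tau$ for the policy that follows $\sigma$ for $n$ steps and then starts $\tau$ afresh from $x_n$.

The first lemma removes a deficit, using memory. The second removes memory, at a price measured by the growth of entropy.

**Lemma 1.** *Let $\eta>0$, let $\sigma$ be $t$-Markov, and let $w_x(\tau)\ge-\eta/4$ for $\lambda$-almost all $x$. There are $T>t$ and a finite mixture $\sigma'$ of policies $\sigma\circ_n\tau$, $n\ge t$, such that*

$$d(\sigma',N)\le d(\sigma,N)+\eta\ \text{ for all }N,\qquad d(\sigma',N)\le\eta\ \text{ for }N\ge T.$$

*The policy $\sigma'$ is $t$-Markov and has the same first $t$ rules as $\sigma$.*

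**Lemma 2.** *There is a nondecreasing function $\kappa(\eta)>0$, $\eta>0$, with the following property. Let $\sigma$ be $t$-Markov, $T>t$ and $\eta>0$. Then there are $t'\in(t,T]$ and a $t'$-Markov policy $\sigma'$ with the same first $t$ rules as $\sigma$ such that, with $\Delta=H_{t'}(\sigma')-H_t(\sigma)\ge0$,*

$$r(\sigma,\sigma')\le6\eta+\sqrt{2\Delta},$$

*and either $t'=T$ or $\Delta\ge\kappa(\eta)$.*

PROOF OF THEOREM 1. Since $L^1(\lambda)$ is separable, we can choose the $\mu^i$ dense in norm among the probability measures $\mu\ll\lambda$. We construct times $t_0<t_1<\cdots$, $t_j$-Markov policies $\sigma^j$, and numbers $D_j>0$ such that

$$d(\sigma^j,N)\le D_j\quad\text{for }N\ge t_j.\tag{4}$$

Start with $t_0=0$, $D_0=1$ and any $\sigma^0$. Given $\sigma^j$, put $\eta=D_j/14$ and apply Lemma 1 with $t=t_j$; a suitable $\tau$ exists by (A). Apply Lemma 2 to the resulting policy, with the same $t$, $T$ and $\eta$. Denote its output by $t_{j+1}$, $\sigma^{j+1}$, $\Delta_j$. By (1),

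$$d(\sigma^{j+1},N)\le\tfrac32D_j+\sqrt{2\Delta_j}\quad\text{for }N\ge t_j,\tag{5}$$

and for $N\ge T$ the factor $\frac32$ can be replaced by $\frac12$.

Let $J$ be the set of steps $j$ at which $t_{j+1}<T$. Then (4) continues to hold with

$$D_{j+1}=\tfrac12D_j+D_j1_J(j)+\sqrt{2\Delta_j}.\tag{6}$$

The first $t_j$ rules of $\sigma^j$ are never changed afterwards, so together they define a Markov policy $\pi$. We have $\Delta_j=H_{t_{j+1}}(\pi)-H_{t_j}(\pi)$. Hence $\sum_j\Delta_j\le2\ln2$ and $\Delta_j\to0$.

For $j\in J$ we have $\kappa(D_j/14)\le\Delta_j$. Since $\kappa$ is positive and nondecreasing, $D_j1_J(j)\to0$. Thus (6) reads $D_{j+1}=D_j/2+o(1)$, and so $D_j\to0$.

For $t_j\le N\le t_{j+1}$ the deficits of $\pi$ and $\sigma^{j+1}$ coincide. Therefore (5) gives $d(\pi,N)\to0$. It follows that

$$\liminf_N\int f_x(\pi,N)\,\mu(dx)\ge0$$

for every $\mu=\mu^i$, and by density for every probability measure $\mu\ll\lambda$.

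Finally, make one step with any Markov rule and then start $\pi$. This is a Markov policy. From any initial state the law of $x_1$ is absolutely continuous with respect to $\lambda$, so the lower average reward is nonnegative. The theorem is proved.

**4.** In this section we prove Lemmas 1 and 2.

PROOF OF LEMMA 1. For fixed $n$, Fatou's lemma applied for each label gives $\limsup_Nd(\sigma\circ_n\tau,N)\le\eta/4$. Take an integer $M\ge2/\eta$ and put $n_1=t$. Choose successively $n_{j+1}>n_j$, $j=1,\ldots,M$, so that

$$d(\sigma\circ_{n_j}\tau,N)\le\eta/2\quad\text{for }N\ge n_{j+1}.$$

Let $T=n_{M+1}$. At time $t$ draw $j$ uniformly from $\{1,\ldots,M\}$ and continue with $\sigma\circ_{n_j}\tau$. Applying (C) to the continuations from $x_t$, we obtain a $t$-Markov policy $\sigma'$.

By convexity, $d(\sigma',N)$ is at most the mean of the $M$ deficits. A term with $n_j\ge N$ equals $d(\sigma,N)$, and a term with $n_{j+1}\le N$ is at most $\eta/2$. At most one other term remains, and it contributes at most $1/M$. This gives both inequalities. The lemma is proved.

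The next lemma is a version of (B) for several initial distributions. One Markov policy can imitate several, with an error controlled by how far it makes the initial distributions indistinguishable.

**Lemma 3.** *Let $\xi$ take values in a finite set $K$ and have a given joint distribution with $x_0$. Let $\sigma^k$, $k\in K$, be Markov policies, and let $P^*$ be the law of the process when $\sigma^\xi$ is used. There are Borel maps $k_n:X\to K$, $n\ge0$, with the following property.*

*Let $\pi$ be the Markov policy that chooses $a_{n+1}$ by the $(n+1)$th rule of $\sigma^{k_n(x_n)}$. Let $\pi^n$ follow $\pi$ for $n$ steps and make all later choices by the corresponding rules of the single policy $\sigma^{k_n(x_n)}$. Then, for all $n,j\ge0$ and every Borel $\psi:X\to K$, the laws of $(\xi,x_j,a_{j+1})$ under $\pi^n$ and under $P^*$ differ in norm by at most*

$$4P^\pi\{\psi(x_n)\ne\xi\}.$$

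PROOF. Call a family of finite measures $(u^k)_{k\in K}$ *balanced* if $2u^k\le\sum_lu^l$ for every $k$. Sums of balanced families are balanced, and so are their images under a common transition kernel.

We define measures $\nu_n^k$ and the maps $k_n$ by induction. Put $\tilde\nu_0^k=P\{\xi=k,\ x_0\in\cdot\}$. For $n\ge1$ let $\tilde\nu_n^k$ be the image of $\nu_{n-1}^k$ under the $n$th step of $\sigma^k$. Set

$$\nu_n^k=\Big(\tilde\nu_n^k-\sum_{l\ne k}\tilde\nu_n^l\Big)^+ .$$

Consider densities with respect to $\sum_k\tilde\nu_n^k$. At each point at most one $\nu_n^k$ has positive density, so we can choose $k_n$ with $\nu_n^k$ concentrated on $\{k_n=k\}$.

The removed family $(\tilde\nu_n^k-\nu_n^k)_k$ is balanced. Indeed, where no density exceeds the sum of the others, everything is removed. Where one does, the others are removed entirely, and their sum is removed from that one.

On the set $\{k_n=k\}$ the policies $\pi$ and $\sigma^k$ make the same next step. By induction, therefore,

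$$\nu_n^k\le P^*\{\xi=k,\ x_n\in\cdot\},\qquad P^\pi\{\xi=k,\ x_n\in\cdot\}=\nu_n^k+u_n^k,$$

where $(u_n^k)_k$ is a balanced family of nonnegative measures. Its total mass $\omega_n=1-\sum_k\nu_n^k(X)$ is nondecreasing in $n$. Since the family is balanced,

$$P^\pi\{\psi(x_n)\ne\xi\}\ge\sum_k\sum_{l\ne k}u_n^l\{\psi=k\}\ge\omega_n/2 .$$

The two laws in the statement have a common part of mass at least $1-\omega_n$. For $j\le n$ it consists of the measures $\nu_j^k$, each followed by the $(j+1)$th rule of $\sigma^k$. For $j>n$ it is obtained by running $\sigma^k$ from $\nu_n^k$. Hence the laws differ in norm by at most $2\omega_n$. The lemma is proved.

**Lemma 4.** *There is a nondecreasing function $\kappa(\eta)>0$ with the following property. For every $\eta>0$ and every random probability vector $\rho$ with $E\rho(i)=2^{-i}$, there is a finite-valued Borel function $\gamma$ on probability vectors such that*

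(i) $E\big|\rho-E(\rho\,|\,\gamma(\rho))\big|\le\eta$;

(ii) $P\{\gamma(\rho')\ne\gamma(\rho)\}\le\eta$ *for every random probability vector $\rho'$ with* $E|\rho-\rho'|\le\sqrt{2\kappa(\eta)}$.

PROOF. Let $m$ be the least positive integer with $2^{1-m}\le\eta/2$. Put

$$h=\frac{\eta}{2m},\qquad\delta=\frac{\eta h}{4m},\qquad\kappa(\eta)=\frac{(\eta\delta)^2}{8}.$$

For $s\in[0,h)$ define $\gamma(\rho)=\big(\lfloor(\rho(i)+s)/h\rfloor\big)_{i\le m}$. In (i), each of the first $m$ coordinates contributes at most $h$, and the others together at most $2^{1-m}$.

Averaging over $s$ shows that, for some $s$, the probability that one of the numbers $\rho(i)+s$, $i\le m$, lies within $\delta$ of $h\mathbb Z$ is at most $2m\delta/h=\eta/2$. Outside this event, $\gamma(\rho')\ne\gamma(\rho)$ implies $|\rho-\rho'|\ge\delta$. By Markov's inequality the latter has probability at most $\eta/2$. The lemma is proved.

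PROOF OF LEMMA 2. Apply Lemma 4 to $\rho_t$ and put $\xi=\gamma(\rho_t)$, which is a function of $x_t$. For each value $k$ of positive probability, apply (B) to the continuation of $\sigma$ after time $t$ and to the conditional law of $x_t$ given $\xi=k$. This gives a Markov policy $\sigma^k$; for the other values take any Markov policy. Using $\sigma^\xi$ after time $t$ reproduces the law of $(\xi,x_j,a_{j+1})$ under $\sigma$ for every $j\ge t$.

Apply Lemma 3 from time $t$ on, keeping the first $t$ rules of $\sigma$ and the original numbering of time. We obtain a Markov policy $\pi$, maps $k_n$ and policies $\pi^n$, $n\ge t$.

Let $t'$ be the first time in $(t,T]$ at which $H_{t'}(\pi)-H_t(\pi)\ge\kappa(\eta)$. If there is none, let $t'=T$. Put $n=t'-1$. Then $H_n(\pi)-H_t(\pi)<\kappa(\eta)$, so (3) and Lemma 4(ii) give

$$P^\pi\{\gamma(\rho_n)\ne\xi\}\le\eta .$$

Since $\rho_n$ is a function of $x_n$, Lemma 3 shows that the laws of $(\xi,x_j,a_{j+1})$, $j\ge t$, under $\sigma$ and $\pi^n$ differ by at most $4\eta$.

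Both policies are $t$-Markov, so (2) holds for both. By Lemma 4(i), replacing $\rho_t$ in (2) by $E(\rho_t|\xi)$ changes each law of $(\iota,x_j,a_{j+1})$ by at most $\eta$. After this replacement the two laws are images, under one kernel, of the laws of $(\xi,x_j,a_{j+1})$. Nothing differs for $j<t$. Hence

$$r(\sigma,\pi^n)\le6\eta.\tag{7}$$

The first $t'$ rules of $\pi^n$ are those of $\pi$. Let $\sigma'$ use these rules. At time $t'$ let it draw $k$ from the conditional distribution of $k_n(x_n)$ given $x_{t'}$, and continue with $\sigma^k$. By (C) this is a $t'$-Markov policy. The sequence $x_{t'},a_{t'+1},\ldots$ has the same law under $\sigma'$ as under $\pi^n$.

The policy $\pi^n$ is $n$-Markov. So, for an event $B$ determined by that sequence, (2) gives

$$P^{\pi^n}\{\iota=i,\ B\}=E^{\pi^n}[\rho_n(i)1_B],\qquad P^{\sigma'}\{\iota=i,\ B\}=E^{\pi^n}[\rho_{t'}(i)1_B].$$

By (3), $r(\pi^n,\sigma')\le E^\pi|\rho_n-\rho_{t'}|\le\sqrt{2\Delta}$. Together with (7), this proves the lemma.

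**5.** We turn to Theorem 2. The existence of the stated policies clearly implies $v=V$. Conversely, let $v=V$, and assume that $0\le q\le1$.

By (A), choose policies $\tau^k$ with $w_x(\tau^k)\ge v_x-1/k$ for $\lambda$-almost all $x$. Put $g(x)=\sup_kw_x(\tau^k)$. This function is Borel, and $g=v=V$ outside a $\lambda$-null set. Using a control $a$ and then $\tau^k$, we get from Fatou's lemma

$$\int g(y)\,p_x(dy|a)\le v_x\quad\text{for all }x\in X,\ a\in A_x.\tag{8}$$

Conditioning on the history up to $x_n$ and using Fatou's lemma for upper limits, we get

$$W_x(\sigma)\le E_x^\sigma g(x_n)\quad\text{for all }x,\ \sigma\text{ and }n\ge1.\tag{9}$$

By (8), the sequence $g(x_n)$, $n\ge1$, is a bounded supermartingale under every policy. For almost all initial states this holds from $n=0$. Put

$$G_x(\sigma)=E_x^\sigma\lim_ng(x_n),\qquad\ell_x(\sigma)=g(x)-G_x(\sigma).$$

We call $\ell$ the *loss*. It is nonnegative almost everywhere.

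Let $\hat f$ be the expected average for the reward $\hat q_x(a)=q_x(a)-g(x)$. Then $\hat f_x(\sigma,N)=f_x(\sigma,N)-G_x(\sigma)+o(1)$. By (9), $W_x(\sigma)\le G_x(\sigma)$, and so

$$\limsup_N\hat f_x(\sigma,N)\le0.\tag{10}$$

For almost all $x$ we have $g(x)-1/k\le w_x(\tau^k)\le G_x(\tau^k)\le g(x)$. Consequently

$$\ell_x(\tau^k)\le1/k,\qquad\liminf_N\hat f_x(\tau^k,N)\ge-1/k\quad\text{a.e.}\tag{11}$$

Now include time in the state. The new CMP $\tilde Z$ has states $z=(n,x)\in S=\{0,1,\ldots\}\times X$, and each step increases $n$ by one. It is dominated by $\beta=\sum_n2^{-n-1}\delta_n\times\lambda$. The quantities $g$, $G$, $\ell$, $\hat f$ and inequality (10) carry over to $\tilde Z$. Its randomized stationary policies, called simply stationary below, are the Markov policies of $Z$.

Borrowing a term from [12], call a policy $\sigma$ of $\tilde Z$ *equalizing* if $\hat f_z(\sigma,N)\to0$ in $L^1(\beta)$. By (10), it suffices that $\int\hat f_z(\sigma,N)\,\beta(dz)\to0$. The convergence then holds in $L^1(\beta')$ for every finite $\beta'\ll\beta$. Put $L(\sigma)=\int\ell_z(\sigma)\,\beta(dz)$.

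**Lemma 5.** *For every $\delta>0$ there is an equalizing policy $\sigma$ with $L(\sigma)\le\delta$.*

PROOF. We work in $Z$, with the reward $\hat q$ and with all $\mu^i=\lambda$. Put $\eta_k=\delta2^{-k-1}$ and $t_0=0$. By (11) and (B) there is a Markov policy $\sigma^0$ with $\int\ell(\sigma^0)\,d\lambda\le\eta_0$.

Given $\sigma^{k-1}$, apply Lemma 1 with $t=t_{k-1}$, $\eta=\eta_k$ and $\tau=\tau^m$, where $m\ge4/\eta_k$. Put $t_k=T$. By (B), replace the resulting policy by a Markov policy $\sigma^k$ with the same first $t_{k-1}$ rules.

For each $n$, (11) and the supermartingale property give

$$\int G(\sigma^{k-1}\circ_n\tau)\,d\lambda\ge E_\lambda^{\sigma^{k-1}}g(x_n)-\eta_k\ge\int G(\sigma^{k-1})\,d\lambda-\eta_k .$$

Hence $\int\ell(\sigma^k)\,d\lambda\le\delta$ for all $k$.

Let $\sigma$ have the same first $t_k$ rules as $\sigma^k$, for every $k$. For $k\ge1$ and $t_k\le N\le t_{k+1}$,

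$$d(\sigma,N)\le\eta_k+\eta_{k+1},\qquad E_\lambda^\sigma g(x_N)\ge\int g\,d\lambda-\delta .$$

Starting $\sigma$ afresh from every point of $S$ gives the required policy. The lemma is proved.

**Lemma 6.** (a) *A policy that selects one of countably many equalizing policies, as a Borel function of the starting point, is equalizing.*

(b) *For every equalizing $\sigma$ there is a stationary equalizing $\pi$ with $L(\pi)=L(\sigma)$. If $\sigma$ always uses a prescribed rule on a Borel subset of $S$, then $\pi$ can be chosen to do so too.*

(c) *Let $\pi$ and $\sigma$ be equalizing, with $\pi$ stationary. Let $\theta\ge0$ be the first time at which the trajectory $z_0,z_1,\ldots$ lies in a Borel set $B\subset S$. The policy $\pi B\sigma$, which follows $\pi$ until $\theta$ and then starts $\sigma$, is equalizing, and*

$$\ell_z(\pi B\sigma)=\ell_z(\pi)+E_z^\pi\big[\ell_{z_\theta}(\sigma)-\ell_{z_\theta}(\pi);\ \theta<\infty\big].\tag{12}$$

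PROOF. Part (a) follows by dominated convergence.

For (b), start $\sigma$ from $\beta$. Let $\Lambda_n$ be the distribution of the state and the control at the point with time coordinate $n$, restricted to the trajectories that have such a point. Let $\pi(\cdot|n,x)$ be the conditional distribution of the control under $\Lambda_n$; prescribed rules are versions of it.

The state marginal of $\Lambda_{n+1}$ is the image of $\Lambda_n$ under $p$, plus $2^{-n-2}\lambda$. By induction, $\pi$ and $\sigma$ have the same measures $\Lambda_n$. It remains to note that for any policy

$$\int G\,d\beta=\lim_n\int g\,d\Lambda_n,\qquad\int\hat f(N)\,d\beta=N^{-1}\sum_{n<N}\int\hat q\,d\Lambda_n+o(1).$$

In (c), formula (12) follows by conditioning at time $\theta$. Similarly,

$$|\hat f_z(\pi B\sigma,N)-\hat f_z(\pi,N)|\le E_z^\pi\big[\,|\hat f_{z_\theta}(\sigma,N-\theta)|+|\hat f_{z_\theta}(\pi,N-\theta)|;\ \theta<N\big].$$

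Integrate with respect to $\beta$ and split according to the value $n$ of $\theta$. The $n$th term is at most $2P_\beta^\pi\{\theta=n\}$. It tends to zero because the law of $z_n$ is absolutely continuous with respect to $\beta$. The lemma is proved.

PROOF OF THEOREM 2. Put $\delta_k=\varepsilon2^{-k-2}$ for $k\ge1$. We construct stationary policies $\pi^k$ and Borel sets $B_k\subset S$.

Let $\mathcal E_k$ be the class of equalizing policies that, for each $j\le k$, use the rule of $\pi^j$ whenever the current point is in $B_j$. Let $m_k$ be a Borel version of the $\beta$-essential infimum of the functions $\ell(\sigma)$, $\sigma\in\mathcal E_k$. By Lemma 5, $m_0=0$ almost everywhere.

Suppose that $\mathcal E_{k-1}$ is defined and nonempty. An essential infimum is the infimum of a countable subfamily. Hence, by Lemma 6(a), for every $\delta>0$ some $\sigma\in\mathcal E_{k-1}$ satisfies $\ell(\sigma)\le m_{k-1}+\delta$ almost everywhere. By Lemma 6(b), the losses of stationary members of $\mathcal E_{k-1}$ approximate $m_{k-1}$ in $L^1(\beta)$.

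Choose a stationary $\pi^k\in\mathcal E_{k-1}$ with $L(\pi^k)\le\int m_{k-1}\,d\beta+\delta_k^2$, and put

$$B_k=\{z:\ \ell_z(\pi^k)\le m_{k-1}(z)+2\delta_k\}.$$

Then $\pi^k\in\mathcal E_k$. We claim that

$$P_\beta^{\pi^k}\{z_n\notin B_k\text{ for some }n\ge0\}\le\delta_k,\tag{13}$$

$$m_k\le m_{k-1}+2\delta_k\quad\text{a.e.}\tag{14}$$

To prove (13), take $\sigma\in\mathcal E_{k-1}$ with $\ell(\sigma)\le m_{k-1}+\delta_k$ almost everywhere. Switch from $\pi^k$ to $\sigma$ at the first visit to $S\setminus B_k$. The resulting policy belongs to $\mathcal E_{k-1}$. By (12), the switch lowers $L$ by at least $\delta_k$ times the probability in (13). But $L$ cannot be lowered by more than $\delta_k^2$.

To prove (14), take any stationary $\pi\in\mathcal E_{k-1}$. Then $\pi B_k\pi^k\in\mathcal E_k$. Almost everywhere on $B_k$ we have $\ell(\pi^k)\le\ell(\pi)+2\delta_k$. So (12) and domination give $m_k\le\ell(\pi)+2\delta_k$ almost everywhere. Now let $\ell(\pi)$ approach $m_{k-1}$.

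By (14), $\ell(\pi^k)\le2\sum_j\delta_j=\varepsilon/2$ almost everywhere on $B_k$. The rules of the policies $\pi^k$ on the sets $B_k$ are consistent. Let $\pi$ be a stationary policy equal to $\pi^k$ on $B_k$ for every $k$.

By (13), $\|P_\beta^\pi-P_\beta^{\pi^k}\|\le2\delta_k$ and $\beta(B_k)\ge1-\delta_k$. Therefore

$$\limsup_N\int|\hat f_z(\pi,N)|\,d\beta\le2\delta_k,\qquad\int(\ell_z(\pi)-\varepsilon/2)^+\,d\beta\le3\delta_k .$$

Letting $k\to\infty$, we see that $\pi$ is equalizing and that $\ell(\pi)\le\varepsilon/2$ almost everywhere.

It remains to choose the first control. By (9) with $n=1$, $\sup_a\int g(y)\,p_x(dy|a)\ge V_x$. A Borel function on a Borel set of pairs $(x,a)$ admits universally measurable nearly maximizing selectors [13, Proposition 7.50]. So there is such a selector $\varphi$ with

$$\int g(y)\,p_x(dy|\varphi(x))\ge V_x-\varepsilon/2\quad\text{for all }x .$$

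Use $\varphi$ at the first step, and the rule $\pi(\cdot|n,x_n)$ at each time $n\ge1$. From any $x$, the law of $(1,x_1)$ is absolutely continuous with respect to $\beta$. Hence the expected average reward converges to

$$\int G_{(1,y)}(\pi)\,p_x(dy|\varphi(x))\ge V_x-\varepsilon .$$

The theorem is proved.

**6.** We now test the hypotheses. Split the steps into consecutive blocks $I_1,I_2,\ldots$ such that $|I_1|\ge2$ and $|I_1|+\cdots+|I_{j-1}|=o(|I_j|)$. For a bounded sequence, the average up to the end of a block differs by $o(1)$ from the average over that block. In Examples 1 and 2 the current time is part of the state, consecutive blocks are grouped into epochs, and all control sets are finite.

EXAMPLE 1. *Randomization is necessary in both theorems.* This is a variant of [4, Chapter 7, Example 3].

Epoch $k$ has $k$ blocks. At its first step the controller names one of them, and the state stores the name until the epoch ends. The reward is 0 in the named block, apart from the naming step, and 1 otherwise. The state set is countable and the transitions are deterministic.

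A uniform choice yields an expected reward of at least $1-1/k$ throughout epoch $k$, so $v=V\equiv1$. A nonrandomized policy spoils one block in every epoch, and has $w\equiv0$.

EXAMPLE 2. *Domination cannot be omitted from either theorem.*

Let $n_k$ be the $k$th prime. Let $\mathcal L_k$ be the set of the $n_k^2$ nonvertical lines in the plane over the field with $n_k$ elements. Each line has $n_k$ points, each point lies on $n_k$ of these lines, and two lines share at most one point. The blocks of epoch $k$ are indexed by $\mathcal L_k$.

At the start of epoch $k$ the state contains a sequence $(l_k,l_{k+1},\ldots)$ with $l_j\in\mathcal L_j$. The first step replaces $l_k$ by a point $y$ drawn uniformly from it. At the second step the controller names a line $l\in\mathcal L_k$. The state stores $y$ and $l$ until the epoch ends. These two steps have reward 1. At the other steps, the reward in the block indexed by $b$ is 0 if $y\in b$ and $l\ne b$, and is 1 otherwise.

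A controller who remembers the initial state can name $l=l_k$ in every epoch that begins after the start. The expected reward in epoch $k$ is then at least $1-1/n_k$ at each step. Thus $v=V\equiv1$.

Now let $\pi$ be Markov. Draw the initial state $x=(l_1,l_2,\ldots)$ at time 0 from the product $\mu$ of the uniform distributions. Let $s_k(x)$ be the probability that $\pi$ names $l_k$ in epoch $k$. Given $y$ and $l_{k+1},l_{k+2},\ldots$, the line $l_k$ is uniform among the $n_k$ lines through $y$. Hence $\int s_k\,d\mu\le1/n_k$.

In the block indexed by $l_k$ the expected reward is $s_k(x)$, except at two steps at most. So $w_x(\pi)\le\liminf_ks_k(x)$. By Fatou's lemma, $w_x(\pi)=0$ for $\mu$-almost all $x$.

EXAMPLE 3. *Theorem 1 fails for rewards that are bounded only from above, even when $X$ is countable.* We modify the example of [1, §5].

For a set $F$ of positive integers, let the distribution $\alpha_F$ give probability $2^{-n}$ to the first state of a deterministic path. On this path the $n$th reward is $-2^{n+1}1_F(n)$ and all other rewards are 0. Every state of such a path has value 0. Under $\alpha_F$, however, the expected $n$th reward is $-2\cdot1_F(n)$.

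Let $F$ and $F'$ be the unions of the odd and of the even blocks. Add three states $x,y,z$ with reward 0. In $x$ there are two controls, leading to $\alpha_F$ and to $\alpha_{F'}$. From $y$ the next state has distribution $\frac12\delta_x+\frac12\alpha_F$, and from $z$ it has distribution $\frac12\delta_x+\frac12\alpha_{F'}$.

The lower average reward $-1$ is obtained from $x$ by a fair lottery, from $y$ by the second control, and from $z$ by the first. So $v\ge-1$ everywhere. If a Markov policy uses the first control with probability $s$ at step 2, then $w_y=-1-s$ and $w_z=s-2$. One of these numbers is at most $-3/2$.

REMARK 2. Corollary 1 has no analogue for Criterion 2. In the example of [1, §5] one has $V\equiv1$. For a Markov policy, the upper average rewards from the two initial states $y_0$ and $z_0$ of that example add up to 1.

REMARK 3. We do not know whether Theorem 2 remains true for rewards bounded only from above. Corollary 1 and Theorem 2 give two sufficient conditions for the existence of ε-optimal Markov policies. Neither is necessary, as uncontrolled chains show.
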